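\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cert}{\mathsf{Cert}}
\newcommand{\Rf}{\mathsf{Ref}}
\newcommand{\Env}{\mathsf{Env}}
\newcommand{\Lop}{L_{\rm op}}
\newcommand{\Lbar}{\overline{L}_{\rm op}}
\newcommand{\Zbar}{\overline{Z}}
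\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\kb}[2]{\lvert #1\rangle\langle #2\rvert}
\newcommand{\step}[1]{\smallskip\noindent\textit{#1}}

\title{Quantum List Recovery from Operator Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In quantum list recovery, each register comes with a list of \(\ell\)
Pauli errors.  We ask what happens when it comes with an arbitrary
\(\ell\)-dimensional space of operators.  Such a space can have full
Pauli support, so the usual discretization of errors does not apply.
We measure the output list size by the inverse of the best guaranteed
entanglement fidelity.  For Pauli lists this is exactly the usual
list size.

We study long balanced folded quantum Reed--Solomon codes with large
constant folding and, with high probability, long balanced random CSS
codes over large fields, on \(n\) registers of dimension at most
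\(2^n\).  Let \(R\) be the rate and \(R_1=(1+R)/2\).  At radius
\((1-R)/2-\gamma\), their Pauli list size is known to be
\(\ell^{R_1/\gamma+O(1)}\), up to a factor independent of \(\ell\)
and \(n\).  Up to such a factor, we bound their list size for operator
lists by
\[
  \ell^{\,2R_1/\gamma+O_R(1)} .
\]
This holds for a fixed code space when \(R>2/3\), and at every rate
when the stabilizer signs are random and hidden from the adversary.
In every fixed characteristic we prove a lower bound of order
\(\ell^{2\lceil R_1/\gamma\rceil}\).  In these regimes, leaving the
Pauli basis therefore squares the list size, to leading order in the
exponent.

At every rate, and for a fixed code space, we also bound local
leakage.  An adversary who takes a \((1-R)/2-\gamma\) fraction of the
registers, and independently \(m\) qubits from each of the others,
learns at most \((2R_1/\gamma+O_R(1))m+O_{R,\gamma}(1)\) bits about a
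maximally entangled secret.  In fixed characteristic the coefficient
\(2R_1/\gamma\) is optimal.  Our decoders are not claimed to be
efficient.
\end{abstract}

\section{Introduction}

Quantum error correction usually needs to consider only Pauli errors,
because an operator on few registers is a combination of Paulis on
those registers.  The same principle underlies quantum list
decoding~\cite{LeS08,BGG24}, which reaches the quantum Singleton
radius \((1-R)/2\) at rate \(R\).  Quantum list recovery (QLR),
introduced by Bergamaschi, Golowich, and Gunn~\cite{BGG24}, makes a
different kind of promise.  Every register may be corrupted, but on
most registers the error is one of \(\ell\) given Paulis.  This promise
depends on the Pauli basis.  A channel with just two Kraus operators
need not satisfy it for any small \(\ell\).

\smallskip
\noindent\textbf{Pauli lists.}
Jeronimo and Ma~\cite{JM26} determined the QLR list size of balanced
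folded quantum Reed--Solomon (FQRS) codes and balanced random CSS
codes.  At radius \((1-R)/2-\gamma\) it is
\(\ell^{\Theta(R_1/\gamma)}\), where \(R_1=(1+R)/2\).  Their upper
bound starts from the entropy inequalities of Brakensiek, Chen, Dhar,
and Zhang~\cite{BCDZ26}.  A pairing lemma then combines the \(X\)- and
\(Z\)-sectors without squaring the list size.  Their lower bounds adapt
the product constructions of~\cite{CZ25,LS25}.

\smallskip
\noindent\textbf{Non-Pauli errors.}
Ma, Tan, and Wright~\cite{MTW25} showed that a Haar random code
approximately corrects a given set of orthogonal unitaries, up to the
quantum Hamming bound.  Haar random codes are not stabilizer codes.
We know of no earlier list-recovery bound for stabilizer codes with
general non-Pauli lists.

\smallskip
\noindent\textbf{Local leakage.}
A channel with \(\ell\) Kraus operators leaks \(\log_2\ell\) qubits to
its environment.  Our subject is therefore related to the local leakage
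resilience of Shamir's scheme~\cite{BDIR21}.  That property has been
derived from list recovery of the dual code~\cite{MPSW21,SW26}, and
recent preprints establish it over prime fields below rate one
half~\cite{Ngu26} and at every positive rate~\cite{Sha26}.  Batra,
Kitagawa, Nishimaki, and Yamakawa~\cite{BKNY26} allow quantum leakage
from the classical shares.  Schemes designed to resist quantum leakage
appear in~\cite{BB23}.  Here the secret and the shares are quantum, and
the scheme is an unmodified stabilizer code, as in~\cite{CGL99}.

\subsection{Operator lists: Two questions}

Let \(\cH=\C^D\) be the Hilbert space of one register.

\begin{definition}[Operator list size]
\label{def:olr}
\emph{Operator lists of dimension \(\ell\)} are subspaces
\(\cE_1,\ldots,\cE_n\) of \(\operatorname{End}(\cH)\), each of dimension
at most \(\ell\).  Let \(\cE(\rho)\) be the span of all
\(K_1\otimes\cdots\otimes K_n\) with \(K_i\in\cE_i\) for all but at
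most \(\rho n\) indices.  A channel is \emph{admissible} if its Kraus
operators lie in \(\cE(\rho)\).

For a code space, \(\Lop(\rho,\ell)\) is the least \(L\) such that, for
all lists of dimension \(\ell\), some decoder has entanglement fidelity
at least \(1/L\) against every admissible channel.  The decoder may
depend on the lists but not on the channel.

The \emph{random-sign} list size \(\Lbar(\rho,\ell)\) of a stabilizer
code is defined in the same way, with the fidelity averaged over
uniformly random eigenvalues of the stabilizer generators.  The encoder
and decoder know these eigenvalues.  The lists and the channel do not
depend on them.
\end{definition}

The adversary may correlate its choices across registers and may choose
the exceptional registers in superposition.  Random signs describe
one-way entanglement distillation, where the sender measures the
stabilizers and announces the result after the noise has acted.  If the
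lists are required to be spanned by Paulis, both quantities equal the
usual list size \(L_{\rm QLR}(\rho,\ell)\)
(Proposition~\ref{prop:pauli}).

\begin{enumerate}
\item \textbf{Discretization:} \emph{Is the operator list size bounded
independently of \(n\) and \(D\)?}

In odd characteristic, let \(J\ket x=\ket{-x}\) and
\(\cE_i=\operatorname{span}\{I,J\}\).  All \(D^2\) Pauli coefficients
of \(J\) are nonzero, so no short Pauli list covers \(\cE_i\).
Moreover, \(J^{\otimes n}\) acts on a CSS code as a logical gate that
is not a Pauli.  Any answer must account for such transversal gates.

\item \textbf{List size:} \emph{Are Pauli lists the worst lists of a
given dimension?}
\end{enumerate}

\subsection{Our contributions}

Fix \(R\in(0,1)\), \(\gamma\in(0,(1-R)/2)\), and \(\ell\ge2\), and put
\(\rho=(1-R)/2-\gamma\).  The results below concern FQRS codes with
sufficiently large folding and, with high probability, random CSS codes
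over sufficiently large fields.  We assume that \(n\) is sufficiently
large and that \(D\le2^n\).

\subsubsection*{1. Achievability for operator lists (to Question 1)}

We show that the entropy certificate of~\cite{JM26}, a classical
condition on Pauli labels, also controls operator lists
(Theorem~\ref{thm:transfer}).  For both families it gives
\[
  \Lbar(\rho,\ell)\le C\,\ell^{\,2R_1/\gamma+5}
  \quad(\text{every }R),
  \qquad
  \Lop(\rho,\ell)\le C\,\ell^{\,2R_1/\gamma+O_R(1)}
  \quad(R>2/3),
\]
where \(C=C(R,\gamma)\).  More generally, \(\Lop\) is polynomial in
\(\ell\) whenever \(\rho<R/4\).  We do not settle the case of a fixed
code space with \(\rho\ge R/4\), which arises only when \(R<2/3\).

\subsubsection*{2. A squared lower bound (to Question 2)}

In each fixed characteristic and at every rate, both list sizes are
\(\Omega(\ell^{2\lceil R_1/\gamma\rceil})\)
(Theorem~\ref{thm:lower}).  Thus the square that the pairing lemma
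removes for Pauli lists is unavoidable for operator lists.

\subsubsection*{3. Local leakage at every rate}

Suppose that an adversary takes \(\rho n\) registers, and receives the
\(m\)-qubit output of a separate channel on each remaining register.
It holds \(\Theta(mn)\) leaked qubits, yet its information about a
maximally entangled secret is bounded independently of \(n\)
(Theorem~\ref{thm:leak}).  This holds for a fixed code space at every
rate.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
Task & Rates & Upper & Lower\\
\midrule
Pauli lists~\cite{BCDZ26,JM26} & all
  & \(R_1/\gamma+2\) & \(\lfloor R_1/\gamma\rfloor\)\\
Operator lists, random signs & all
  & \(2R_1/\gamma+5\) & \(2\lceil R_1/\gamma\rceil\)\\
Operator lists, fixed code space & \(R>2/3\)
  & \(2R_1/\gamma+O_R(1)\) & \(2\lceil R_1/\gamma\rceil\)\\
Local leakage, fixed code space & all
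  & \(2R_1/\gamma+O_R(1)\) & \(2\lceil R_1/\gamma\rceil\)\\
\bottomrule
\end{tabular}
\caption{The exponent of \(\ell\) in the list size or, in the last row,
the coefficient of \(m\) in the leaked information.  The last three
lower bounds assume fixed characteristic.}
\end{table}

\subsection{Technical overview}

As in decoupling arguments~\cite{DBWR14}, we bound the information in
the environment by a collision quantity.  We also separate large local
overlaps from small ones, as~\cite{MPSW21} does for Fourier
coefficients.  Three further ideas are needed.

\begin{enumerate}
\item \textbf{Paths replace the received word.}
The Pauli translates of an operator list are subspaces whose projectors
do not commute, so there is no received word to which list recovery
could be applied.  With random signs, the collision quantity is bounded
by the norm of a completely positive map.  We expand a fixed power of
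this map into paths of normalizer elements.  On the paths that matter,
the earlier points supply short lists for the next point, and the later
points supply short lists for the previous one.  Predictability from
both sides bounds the norm by a constant.  Averages of local projectors
almost commute, and this fact reduces the constant to the classical
list size for input lists of size \(O(\ell^2)\).

\item \textbf{The stabilizer controls the signs.}
Fixing the signs adds cross terms indexed by pairs of stabilizers.
These terms detect transversal gates such as \(J^{\otimes n}\).  List
recovery of the stabilizer, viewed as a classical code, shows that each
stabilizer has only boundedly many significant partners.

\item \textbf{A reset hides two sectors at once.}
Resetting a \(d\)-dimensional subsystem takes \(d\) Kraus operators and
hides \(d^2\) Pauli errors.  This is the factor of two in superdense
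coding~\cite{BW92}.  We build a product-type bad list whose local Pauli
lists are nearly the Pauli groups of subsystems, and reset those
subsystems.
\end{enumerate}

\paragraph{Roadmap.}
Section~\ref{sec:prelim} collects the tools.  Sections~\ref{sec:upper}
and~\ref{sec:lower} prove the upper and lower bounds for general
stabilizer codes.  Section~\ref{sec:families} applies them to the two
families.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are natural unless a base is shown.

\subsection{Stabilizer codes and certificates}

Let \(q\) be a power of a prime \(p\), let \(D=q^s\), and let
\(\Sigma=\F_q^s\oplus\F_q^s\).  Write \(W_x\) for the Pauli operator
with label \(x\), on one register or several.  Labels add under
multiplication, up to a phase.  Commutation is described by a
nondegenerate alternating \(\F_p\)-bilinear form.

A stabilizer code is given by additive groups
\(S\subseteq N=S^\perp\subseteq\Sigma^n\).  It has \(|S|\) choices of
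signs \(\sigma\), with code projectors
\[
  P_\sigma=\frac1{|S|}\sum_{y\in S}\chi_\sigma(y)W_y
  \qquad\text{of rank }\kappa=D^n/|S| .
\]
The phases satisfy
\(\E_\sigma\overline{\chi_\sigma(y)}\chi_\sigma(z)=\mathbf 1\{y=z\}\).
Let \(d(C)\) be the least number of nonzero registers in a nonzero word
of an additive code \(C\).  If \(J\subseteq[n]\) and \(|J|<d(S)\), then
\(N\) projects onto \(\Sigma^J\), and \(P_\sigma/\kappa\) is maximally
mixed on \(J\).

\begin{definition}[Entropy certificate~\cite{JM26}]
A code \(C\subseteq\Sigma^n\) satisfies \(\Cert_B(\delta)\) if
\(\sum_iH(Y_i)\ge\delta nH(Y)\) for every random word \(Y\) supported
on at most \(B\) codewords.
\end{definition}

We always take \(B\ge2\).  Distributions on two words then give
\(d(C)\ge\delta n\).  The next lemma is the entropy calculation
of~\cite{BCDZ26}, with the exponent kept explicit.

\begin{lemma}[From certificates to lists]
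\label{lem:list}
For \(0\le r<\delta\le1\) and \(\lambda\ge1\), put
\(L_\delta(r,\lambda)=\lfloor(2\lambda^{1-r})^{1/(\delta-r)}\rfloor\).
Suppose that \(C\) satisfies \(\Cert_B(\delta)\) with
\(B>L=L_\delta(r,\lambda)\).  For any local lists of size at most
\(\lambda\), any \(L+1\) distinct codewords miss, on average, more than
\(rn\) of the lists.
\end{lemma}

\begin{proof}
Let \(Y\) be uniform on these words, so that
\(H(Y)=\log(L+1)\ge\log\lambda\).  If \(Y_i\) misses its list with
probability \(e_i\), then
\(H(Y_i)\le\log2+(1-e_i)\log\lambda+e_iH(Y)\).  If \(\sum_ie_i\le rn\),
the certificate gives \((\delta-r)H(Y)\le\log2+(1-r)\log\lambda\),
contrary to the choice of \(L\).
\end{proof}

\begin{lemma}[Weighted sums over a code]
\label{lem:sum}
Let \(d(C)\ge\delta n\), \(J\subseteq[n]\), and \(0<\theta\le1\), with
\(\theta|J|\ge(1-\delta)n+1\).  Let \(v_i:\Sigma\to[0,1]\) satisfy
\(\sum_xv_i(x)\le\lambda\), where \(\lambda\ge1\).  Then
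\(\sum_{c\in C}\prod_{i\in J}v_i(c_i)^\theta\le(2\lambda)^n\).
\end{lemma}

\begin{proof}
Put \(k=\lfloor\theta|J|\rfloor\).  Each summand is at most the product
of the \(k\) largest values \(v_i(c_i)\), \(i\in J\).  There are at most
\(2^n\) choices for their positions.  Any \(k\) coordinates determine
\(c\), so each choice contributes at most \(\lambda^k\).
\end{proof}

\subsection{Fidelity and leaked information}

Encode half of a maximally entangled state in \(P_\sigma\), and call the
other half \(\Rf\).  Apply a channel with environment \(\Env\), and put
\(I_\sigma=I(\Rf:\Env)\).  We use the following standard facts.

\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item Some decoder has entanglement fidelity at least
\(e^{-I_\sigma}\).  Indeed, Uhlmann's theorem gives a decoder attaining
the squared fidelity between \(\varrho_{\Rf\,\Env}\) and
\(\varrho_\Rf\otimes\varrho_\Env\)~\cite{SW02}, and sandwiched R\'enyi
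divergences increase with their order~\cite{MDSFT13}.
\item By the same monotonicity, a bipartite state \(\varrho\) has mutual
information at most \(\log\tr[(\nu^{-1/4}\varrho\,\nu^{-1/4})^2]\).
Here \(\nu\ge0\) is any product operator of trace at most one whose
support contains that of \(\varrho\).
\item Changing the state by \(\epsilon\) in trace distance changes
\(I(\Rf:\Env)\) by \(O(1+\epsilon\log\kappa)\)~\cite{AF04}.
\end{enumerate}

Admissible channels and decoders form compact convex sets, and the
fidelity is affine in each.  Hence (F1), Jensen's inequality, and the
minimax theorem give
\begin{equation}
\label{eq:minimax}
  \log\Lop\le\sup I_\sigma,
  \qquad
  \log\Lbar\le\sup\E_\sigma I_\sigma,
\end{equation}
where the suprema range over lists and admissible channels.

\begin{proposition}[Agreement with QLR]
\label{prop:pauli}
If a channel begins with a uniform mixture of \(L\) distinct logical
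Paulis, every decoder has fidelity at most \(1/L\).  For lists spanned
by Paulis, the best guaranteed fidelity is exactly \(1/L\), where \(L\)
is the largest number of stabilizer-distinct Paulis in \(\cE(\rho)\)
with a common syndrome.
\end{proposition}

\begin{proof}
Let \(U_j\) be the logical Paulis, and let \(E_k\) be the Kraus
operators of the rest of the channel followed by the decoder.  By
Bessel's inequality, the fidelity is
\[
  \frac1{L\kappa^2}\sum_{j,k}|\tr(E_kU_j)|^2
  \le\frac1{L\kappa}\sum_k\tr(E_k^\dagger E_k)=\frac1L .
\]
This also proves the upper bound in the second claim.

For the lower bound, measure the syndrome and undo a uniformly random
candidate class.  An admissible Kraus operator satisfies
\(K_jP_\sigma=\sum_eu_{j,e}W_eP_\sigma\), with one \(e\) from each
candidate class.  The operators \(W_eP_\sigma\) are orthogonal, so
\(\sum_{j,e}|u_{j,e}|^2=1\).  The fidelity is at least
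\(\sum_{j,e}|u_{j,e}|^2/L\).
\end{proof}

\subsection{Collision forms}

Here and in Section~\ref{sec:upper}, we allow each register to have a
finite-dimensional output space \(\cH'\supseteq\cH\).  Lists are then
subspaces of \(\cK=\operatorname{Hom}(\cH,\cH')\), and \(I\in\cK\)
denotes the inclusion.  This generality is needed only for
Theorem~\ref{thm:leak}.

For operators on \(k\) registers, put
\(\langle A,A'\rangle=D^{-k}\tr(A^\dagger A')\), with norm
\(\|\cdot\|_2\).  The operator norm is \(\|\cdot\|_\infty\), and
\(\|K\|_\sigma^2=\tr(KP_\sigma K^\dagger)/\kappa\).  The Kraus
operators of a channel satisfy \(\sum_j\|K_j\|_2^2=1\).  Right
multiplication \(V_x:K\mapsto KW_x\) is unitary.

An operator \(\Omega=\sum_j\kb{K_j}{L_j}\) on the Hilbert space
\(\cK^{\otimes n}\) has trace \(\Tr\Omega\) and Frobenius norm
\(\|\Omega\|_F\).  It is \emph{supported on} a subspace if its range and
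that of its adjoint lie in the subspace.  Put
\(\Omega[Y]=\sum_jK_jYL_j^\dagger\), and define
\begin{equation}
\label{eq:Z}
  Z_\sigma(\Omega)
  =\frac1\kappa\tr\bigl(\Omega[P_\sigma]^\dagger\Omega[P_\sigma]\bigr)
  =\frac1{|S|}\Bigl\|\sum_{y\in S}\chi_\sigma(y)\Omega[W_y]\Bigr\|_2^2 .
\end{equation}
Its average over the signs is
\begin{equation}
\label{eq:Zbar}
  \Zbar(\Omega)
  =\E_{y\in S}\|\Omega[W_y]\|_2^2
  =\sum_{c\in N}\Tr(\Omega^\dagger V_c\Omega V_c^\dagger).
\end{equation}
To see the last equality, write
\(\|\Omega[W_y]\|_2^2
=D^{-n}\sum_{j,k}\tr(W_y^\dagger K_j^\dagger K_kW_yL_k^\dagger L_j)\).
Averaging over \(y\) keeps the Pauli components of \(K_j^\dagger K_k\)
with labels in \(N\).  What remains is
\(\sum_{c\in N}\sum_{j,k}\langle K_j,V_cK_k\rangle
\langle V_cL_k,L_j\rangle\).

\begin{lemma}[Collision bound]
\label{lem:collision}
Let \(K_j\) be the Kraus operators of a channel.  Let \(K_j'\) satisfy
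\(\sum_j\|K_j'\|_2^2\le1\), and put
\(\epsilon_\sigma^2=\sum_j\|K_j-K_j'\|_\sigma^2\).  Then
\(\Omega=(\sum_j\kb{K_j'}{K_j'})^{1/2}\) has \(\|\Omega\|_F\le1\), and
\[
  I_\sigma\le\log(1+Z_\sigma(\Omega))+O(1+\epsilon_\sigma\log\kappa).
\]
\end{lemma}

\begin{proof}
After a unitary change of Kraus index, \(K_j'=\sqrt{p_j}A_j\), where the
\(A_j\) with \(p_j>0\) are orthonormal.  Then
\(\Omega=\sum_j\sqrt{p_j}\kb{A_j}{A_j}\) and
\(\|\Omega\|_F^2=\sum_jp_j\le1\).

Since \(I_\sigma\le2\log\kappa\), we may assume
\(\epsilon_\sigma\le1/2\).  Replacing \(K_j\) by \(K_j'\) moves the
global pure state by \(\epsilon_\sigma\).  The new unnormalized marginal
\(\varrho'\) on \(\Rf\,\Env\) has blocks
\(\kappa^{-1}\sqrt{p_jp_k}\,(P_\sigma A_k^\dagger A_jP_\sigma)^{\mathsf T}\).
For \(\nu=(I/\kappa)\otimes\operatorname{diag}(p_j)\),
\[
  \tr[(\nu^{-1/4}\varrho'\nu^{-1/4})^2]
  =\frac1\kappa\sum_{j,k}\sqrt{p_jp_k}\,
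    \tr(P_\sigma A_k^\dagger A_jP_\sigma A_j^\dagger A_k)
  =Z_\sigma(\Omega).
\]
Normalizing \(\varrho'\) multiplies this by at most \(16\).  Now apply
(F2) and (F3).
\end{proof}

\section{From entropy certificates to operator lists}
\label{sec:upper}

Call lists \(\cF\) \emph{\((\ell,\mu)\)-flat} if each \(\cF_i\) has an
orthonormal basis of at most \(\ell\) operators, each of operator norm
at most \(\mu\).  We first reduce to flat lists, and then bound
\(\Zbar\) and \(Z_\sigma\) for them.

\subsection{Flattening the lists}

\begin{lemma}[Flattening]
\label{lem:flat}
Let \(\cE\) be lists of dimension \(\ell\).  Let \(0<\xi<1\),
\(n\ge1/\xi\), \(r=\rho+3\xi\), and \(\mu_0=\sqrt{6\ell/\xi}\).  For
\(0<\epsilon\le1\) there are \((\ell,\mu_0/\epsilon)\)-flat lists
\(\cF^\epsilon\), which grow as \(\epsilon\) decreases, and a linear
\(\|\cdot\|_2\)-contraction \(K\mapsto K^\epsilon\) from \(\cE(\rho)\)
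to \(\cF^\epsilon(r)\), such that every admissible channel satisfies
\begin{align}
  \Bigl(\sum_j\|K_j-K_j^\epsilon\|_2^2\Bigr)^{1/2}
  &\le2^{-\xi n/2}+(6\epsilon^\xi)^n,
  \label{eq:flat1}\\
  \Bigl(\sum_j\|K_j-K_j^\epsilon\|_\sigma^2\Bigr)^{1/2}
  &\le2^{-\xi n/2}+(6\ell\mu_0\epsilon^\xi)^n
  \qquad\text{if }d(S)>rn.
  \label{eq:flat2}
\end{align}
\end{lemma}

\begin{proof}
For an orthonormal basis \(A_{i,a}\) of \(\cE_i\), the operator
\(\sum_aA_{i,a}^\dagger A_{i,a}\) does not depend on the basis.  Let
\(G_i\) be its spectral projector for \([0,\mu_0^2]\).  Then
\(\|A_{i,a}G_i\|_\infty\le\mu_0\) and \(\tr(I-G_i)\le\xi D/6\).
Choose the basis so that the operators \(A_{i,a}G_i\) are orthogonal.
Call \(A_{i,a}\) \emph{faint} if \(\|A_{i,a}G_i\|_2<\epsilon\).  Let
\(\cF_i^\epsilon\) be spanned by the \(A_{i,a}G_i\) for which
\(A_{i,a}\) is not faint.  These lists are flat as claimed.

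Put \(G_U=\bigotimes_{i\in U}(I-G_i)\otimes\bigotimes_{i\notin U}G_i\)
and \(G=\sum_{|U|\le\xi n}G_U\).  Decompose \(K\in\cE(\rho)\)
orthogonally as \(\sum_{T,F}K_{T,F}\), with \(|T|\le\rho n\).  Here the
registers in \(T\) carry \(\cE_i^\perp\), those in \(F\) carry the span
of the faint basis elements, and the others carry the span of the
remaining basis elements.  Let \(K^{\rm f}\) be the sum of the terms
with \(|F|>2\xi n\), and set \(K^\epsilon=(K-K^{\rm f})G\).  This map is
a contraction into \(\cF^\epsilon(r)\), and
\[
  K-K^\epsilon=K(I-G)+K^{\rm f}G .
\]

Let \(k=\lceil\xi n\rceil\).  In a state that is maximally mixed on
every \(k\) registers, \(I-G\) has expectation at most
\(\binom nk(\xi/6)^k\le2^{-k}\).  Since \(\sum_jK_j^\dagger K_j=I\),
this gives the first term of both bounds.

The operator \(K^{\rm f}G\) is a sum of at most \(6^n\) terms
\(K_{T,F}G_U\), each with \(|F\setminus U|\ge k\).  On a register in
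\(F\setminus U\), right multiplication by \(G_i\) has norm at most
\(\epsilon\).  Thus \(\|K_{T,F}G_U\|_2\le\epsilon^{\xi n}\|K\|_2\),
which proves~\eqref{eq:flat1}.

For~\eqref{eq:flat2}, expand each term in the bases \(A_{i,a}\) outside
\(T\), giving at most \(\ell^n\) pieces.  Choose
\(F'\subseteq F\setminus U\) of size \(k\), and put
\(J=T\cup U\cup F'\).  A piece is the tensor product of an operator on
\(J\) with \(\|\cdot\|_2\le\epsilon^{\xi n}\|K\|_2\) and an operator
outside \(J\) with \(\|\cdot\|_\infty\le\mu_0^n\).  Since \(|J|\le rn\),
the state \(P_\sigma/\kappa\) is maximally mixed on \(J\).  The piece
therefore has \(\|\cdot\|_\sigma\le\mu_0^n\epsilon^{\xi n}\|K\|_2\).
\end{proof}

\subsection{Random signs: Paths in the normalizer}

\begin{proposition}
\label{prop:paths}
Fix \(r\ge0\), \(\xi>0\), \(\delta\in[r+4\xi,1]\), and
\(\ell,\mu\ge1\).  Put \(\lambda=\lceil\ell\mu^2\rceil\) and
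\(L_1=L_\delta(r+\xi,\lambda)\).  Let \(B\) and \(n\) be sufficiently
large in terms of these parameters, and let \(N\) satisfy
\(\Cert_B(\delta)\).  Then
\[
  \Zbar(\Omega)\le4L_1\|\Omega\|_F^2
\]
for all \((\ell,\mu)\)-flat lists \(\cF\) and all \(\Omega\) supported
on \(\cF(r)\).
\end{proposition}

\begin{proof}
Let \(\Pi_i\) project \(\cK\) onto \(\cF_i\).  For \(x\in\Sigma\), put
\(\Pi_i^x=V_x^\dagger\Pi_iV_x\) and
\(w_i(x)=\|\Pi_iV_x\Pi_i\|_\infty^2\).  Thus \(w_i(x)=w_i(-x)\le1\).
If \(A_a\) is the flat basis of \(\cF_i\), Parseval's identity for the
Pauli basis gives
\(\sum_x\|\Pi_iV_xY\|_2^2=\sum_a\|A_a^\dagger Y\|_2^2\le\lambda\|Y\|_2^2\).
Hence
\begin{equation}
\label{eq:local}
  \sum_x\Pi_i^x\le\lambda I,
  \qquad
  \sum_xw_i(x)\le\sum_x\Tr(\Pi_i\Pi_i^x)\le\lambda^2 .
\end{equation}

\step{Step 1: expand the norm into paths.}
For \(x\in\Sigma^n\), let \(h^x=\frac1n\sum_i(I-\Pi_i^{x_i})\).  Fix a
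continuous function \(g:[0,1]\to[0,1]\) that equals one on \([0,r]\)
and zero on \([r+\xi,1]\).  Define
\[
  M_c=g(h^0)V_c\,g(h^0),
  \qquad
  \Phi(\Omega)=\sum_{c\in N}M_c\Omega M_c^\dagger .
\]
Since \(M_c^\dagger\) is a phase times \(M_{-c}\), the map \(\Phi\) is
self-adjoint for the Frobenius inner product.  Let \(\cL\) be its norm.
The operator \(g(h^0)\) is the identity on \(\cF(r)\), so
by~\eqref{eq:Zbar} it suffices to prove \(\cL\le4L_1\).  We may assume
\(\cL\ge1\).

There is \(\Theta\ge0\) with \(\|\Theta\|_F=1\) and
\(\Phi(\Theta)=\cL\Theta\)~\cite{EH78}.  Indeed, take a Hermitian
eigenvector \(\Theta'\) with eigenvalue \(\pm\cL\).  Positivity gives
\(\Tr(|\Theta'|\Phi(|\Theta'|))\ge|\Tr(\Theta'\Phi(\Theta'))|\), so
\(|\Theta'|\) is an eigenvector with eigenvalue \(\cL\).

Put \(k=8L_1\) and \(m=k\lceil8/\xi\rceil\).  A \emph{path} is a
sequence of steps \(\mathbf c=(c_1,\ldots,c_m)\in N^m\).  Its
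\emph{points} are \(x_0=0\) and \(x_j=c_1+\cdots+c_j\).  Write
\(M_{\mathbf c}=M_{c_m}\cdots M_{c_1}\), and likewise for shorter
sequences.  The \emph{weight} of a path is
\(\Tr(\Theta M_{\mathbf c}\Theta M_{\mathbf c}^\dagger)\ge0\).  The
weights sum to \(\cL^m\).

\step{Step 2: prediction from both sides.}
Cut all paths at the same positions, as
\((\mathbf u,\mathbf b,\mathbf v)\).  Suppose that each prefix
\(\mathbf u\) determines a set \(\mathsf F(\mathbf u)\) of at most \(L\)
middle parts, and each suffix \(\mathbf v\) determines such a set
\(\mathsf B(\mathbf v)\).  We claim that the paths with
\(\mathbf b\in\mathsf F(\mathbf u)\cap\mathsf B(\mathbf v)\) and
\(\|M_{\mathbf b}\|_\infty\le\theta\) have total weight at most
\begin{equation}
\label{eq:pivot}
  L\,\theta^2\cL^{m-|\mathbf b|},
\end{equation}
where \(|\mathbf b|\) is the number of steps in \(\mathbf b\).  Put
\[
  \Theta_{\mathbf b}
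  =\sum_{\mathbf u:\,\mathbf b\in\mathsf F(\mathbf u)}
    M_{\mathbf u}\Theta M_{\mathbf u}^\dagger,
  \qquad
  \Theta'_{\mathbf b}
  =\sum_{\mathbf v:\,\mathbf b\in\mathsf B(\mathbf v)}
    M_{\mathbf v}^\dagger\Theta M_{\mathbf v}.
\]
Then \(0\le\Theta_{\mathbf b}\le\cL^{|\mathbf u|}\Theta\) and
\(\sum_{\mathbf b}\Theta_{\mathbf b}\le L\cL^{|\mathbf u|}\Theta\).
Consequently
\(\sum_{\mathbf b}\|\Theta_{\mathbf b}\|_F^2\le L\cL^{2|\mathbf u|}\).
Similarly,
\(\sum_{\mathbf b}\|\Theta'_{\mathbf b}\|_F^2\le L\cL^{2|\mathbf v|}\).
A given \(\mathbf b\) contributes
\[
  \Tr(\Theta'_{\mathbf b}M_{\mathbf b}\Theta_{\mathbf b}
      M_{\mathbf b}^\dagger)
  \le\theta^2\|\Theta_{\mathbf b}\|_F\|\Theta'_{\mathbf b}\|_F ,
\]
and Cauchy--Schwarz gives~\eqref{eq:pivot}.

\step{Step 3: discard paths with many small overlaps.}
Put \(\eta=(18\lambda^2)^{-(m+1)/\xi^2}\).  A \emph{pattern} is a
sequence \(T_0,\ldots,T_m\subseteq[n]\) with \(|T_j|\le(r+\xi)n\).  It
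\emph{visits} register \(i\) at time \(j\) if \(i\notin T_j\).  Two
consecutive visits \(j<j'\) to a register \(i\) form a \emph{link},
whose value on a path is \(w_i(x_{j',i}-x_{j,i})\).  A path is
\emph{regular} if, for some pattern, at most \(\xi n\) links have value
below \(\eta\).  We show that the irregular paths have total weight at
most one.

Let \(Q_T=I_T\otimes\bigotimes_{i\notin T}\Pi_i\).  Write \(g(h^0)\)
and \(g(h^0)^2\) in the joint eigenspaces of the \(\Pi_i\), and expand
every factor \(I-\Pi_i\).  Each becomes a sum of at most \(3^n\)
operators \(Q_T\), with \(|T|\le(r+\xi)n\) and coefficients in
\([-1,1]\).  Thus \(M_{\mathbf c}\) is a combination of at most
\(3^{n(m+1)}\) operators
\[
  E_{\mathbf c}=Q_{T_m}V_{c_m}Q_{T_{m-1}}\cdots V_{c_1}Q_{T_0},
\]
whose patterns and coefficients do not depend on \(\mathbf c\).  The
weight equals \(\|\Theta^{1/2}M_{\mathbf c}\Theta^{1/2}\|_F^2\).  By
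the triangle inequality, the irregular paths therefore have weight at
most
\begin{equation}
\label{eq:irregular}
  9^{n(m+1)}\max_{\text{patterns}}\
  \sum_{\mathbf c\text{ irregular}}
  \Tr(\Theta E_{\mathbf c}\Theta E_{\mathbf c}^\dagger).
\end{equation}

Fix a pattern, and let \(w(\mathbf c)\) be the product of all link
values.  The operator \(E_{\mathbf c}\) is a tensor product over
registers, and \(\|E_{\mathbf c}\|_\infty^2\le w(\mathbf c)\).  For a
register \(i\) first visited at time \(j\) and last visited at time
\(j'\), put \(\alpha_i=x_{j,i}\) and \(\alpha'_i=x_{j',i}-x_{m,i}\).
Let \(\Pi^\alpha\) be the product of the \(\Pi_i^{\alpha_i}\) over the
visited registers.  Then
\(E_{\mathbf c}=\Pi^{\alpha'}E_{\mathbf c}\Pi^\alpha\).  Writing
\(f(\alpha)=\|\Pi^\alpha\Theta\Pi^\alpha\|_F^2\), we obtain
\[
  \Tr(\Theta E_{\mathbf c}\Theta E_{\mathbf c}^\dagger)
  \le w(\mathbf c)\,\frac{f(\alpha)+f(\alpha')}2,
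  \qquad
  \sum_\alpha f(\alpha)
  \le\sum_\alpha\Tr(\Pi^\alpha\Theta^2)\le\lambda^n .
\]

An irregular path has
\(w(\mathbf c)\le\eta^{\xi^2n}w(\mathbf c)^{1-\xi}\).  Fix \(\alpha\),
and sum \(w(\mathbf c)^{1-\xi}\) over \(x_m,x_{m-1},\ldots,x_1\) in this
order.  In the sum over \(x_j\), each \(i\notin T_j\) contributes either
the indicator of \(x_{j,i}=\alpha_i\) or a translate of \(w_i^{1-\xi}\)
determined by an earlier point.  Since
\((1-\xi)(n-|T_j|)\ge(1-r-2\xi)n\ge(1-\delta)n+1\),
Lemma~\ref{lem:sum} bounds each of these sums by \((2\lambda^2)^n\).
For fixed \(\alpha'\), apply the same argument to the points
\(x_j-x_m\) in reverse time.  Therefore~\eqref{eq:irregular} is at most
\(9^{n(m+1)}\eta^{\xi^2n}\lambda^n(2\lambda^2)^{nm}\le1\).

\step{Step 4: blocks with many distinct points have small norm.}
A \emph{block} consists of \(k\) consecutive steps and has \(k+1\)
points.  We claim that there are \(\theta_n\to0\), depending only on
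the fixed parameters, such that
\(\|M_{\mathbf b}\|_\infty\le\theta_n\) whenever the block \(\mathbf b\)
has more than \(L_1\) distinct points.

First let \(y_0,\ldots,y_{L_1}\in N\) be distinct.  In any unit vector,
the expectations of the \(\Pi_i^x\), \(x\in\Sigma\), lie in \([0,1]\)
and sum to at most \(\lambda\).  So the expectation of
\(\sum_j\Pi_i^{y_{j,i}}\) is at most the number of \(j\) for which
\(y_{j,i}\) is among the \(\lambda\) most frequent symbols at register
\(i\).  Applying Lemma~\ref{lem:list} to these lists gives
\begin{equation}
\label{eq:average}
  \frac1{L_1+1}\sum_{j=0}^{L_1}h^{y_j}\ge(r+\xi)I .
\end{equation}

If the block has points \(z_0,\ldots,z_k\), then
\[
  \|M_{\mathbf b}\|_\infty
  =\|g(h^{z_k})g(h^{z_{k-1}})^2\cdots g(h^{z_1})^2g(h^{z_0})\|_\infty .
\]
Moreover, \(\|[h^x,h^y]\|_\infty\le2/n\).  This is the familiar
asymptotic commutativity of macroscopic observables; see~\cite{Oga13}.
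Suppose that the claim fails along a sequence of examples with
\(n\to\infty\).  Passing to a subsequence, fix \(L_1+1\) positions in the
block that hold distinct points.  Consider the \(C^*\)-algebra of
bounded sequences of operators, modulo those tending to zero in norm.
In this algebra the elements \(h^{z_j}\) commute.
By~\eqref{eq:average}, every point of their joint spectrum has a
coordinate at least \(r+\xi\), where \(g\) vanishes.  The displayed
product is therefore zero in the quotient, a contradiction.

\step{Step 5: count the regular paths.}
The set \(H_i=\{x:w_i(x)\ge\eta\}\) is symmetric and has size at most
\(\lambda^2/\eta\).  Call step \(j\) \emph{predictable} if both of the
following hold:
\begin{enumerate}[label=(\roman*),nosep]
\item \(x_j\) misses at most \((r+3\xi)n\) of the lists
\(\bigcup_{j'<j}(x_{j',i}+H_i)\);
\item \(x_{j-1}-x_j\) misses at most \((r+3\xi)n\) of the lists
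\(\bigcup_{j'\ge j}(x_{j',i}-x_{j,i}+H_i)\).
\end{enumerate}
Put \(L_2=L_\delta(r+3\xi,m\lambda^2/\eta)\), and take
\(B>\max\{L_1,L_2\}\).  By Lemma~\ref{lem:list}, condition~(i) confines
\(c_j\) to at most \(L_2\) values determined by the earlier steps.
Condition~(ii) does the same using the later steps.

Take a regular path and a pattern witnessing its regularity.  Step \(j\)
is predictable unless more than \(\xi n\) registers have their first
visit at time \(j\), or more than \(\xi n\) have their last visit at
time \(j-1\).  Hence at most \(2/\xi\) steps are not predictable.  Cut
the path into \(\lceil8/\xi\rceil\) blocks.  At least three quarters of
them consist entirely of predictable steps.  Such a block lies in a set
of size at most \(L_2^k\) determined by its prefix, and in another
determined by its suffix.  By~\eqref{eq:pivot} and Step~4, the paths in
which some such block has more than \(L_1\) distinct points have weight
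at most \(mL_2^k\theta_n^2\cL^{m-k}\).

On every remaining regular path, at least three quarters of the blocks
have at most \(L_1\) distinct points.  Call step \(j\) of such a block
\emph{recurrent} if \(x_j\) also occurs earlier in the block and
\(x_{j-1}\) also occurs later in the block.  All but at most
\(2L_1=k/4\) steps of the block are recurrent.  Hence at least \(m/2\)
steps of the path are recurrent.

A recurrent step \(c_j\) lies in both
\(\{x_{j'}-x_{j-1}:j'<j\}\) and \(\{x_j-x_{j'}:j'\ge j\}\), with \(j'\)
ranging over the block.  These sets are determined by the earlier and
the later steps, respectively.  We replace either set by the empty set
when it has more than \(L_1\) elements.  By~\eqref{eq:pivot} with
\(\theta=1\), the paths on which a given step is recurrent have weight
at most \(L_1\cL^{m-1}\).  Averaging over the \(m\) steps and collecting
all paths gives
\[
  \cL^m\le1+mL_2^k\theta_n^2\cL^{m-k}+2L_1\cL^{m-1}.
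\]
For large \(n\), this implies \(\cL\le2L_1+2\le4L_1\).
\end{proof}

\subsection{Fixed signs: List recovery of the stabilizer}

\begin{proposition}
\label{prop:signs}
In the setting of Proposition~\ref{prop:paths}, suppose also that \(S\)
satisfies \(\Cert_B(\delta_S)\), where \(\delta_S=1/2+2r+\zeta\le1\) and
\(\zeta>0\).  If \(B\) and \(n\) are sufficiently large, then for every
\(\sigma\),
\[
  Z_\sigma(\Omega)\le(2\ell\mu)^{O(\zeta^{-3})}L_1\|\Omega\|_F^2,
\]
with an absolute implied constant.
\end{proposition}

\begin{proof}
Normalize \(\|\Omega\|_F=1\).  For the flat bases \(A_{i,a}\), put
\[
  v_i(x,x')=\mu^{-8}\max_{a,b,a',b'}
  \bigl|\langle A_{i,a}W_xA_{i,b}^\dagger,\,
         A_{i,a'}W_{x'}A_{i,b'}^\dagger\rangle\bigr|^2 ,
\]
with \(v_i=0\) if \(\cF_i=0\).  This function is symmetric and at most
one.  Parseval's identity gives
\(\sum_{x'}|\langle Y,AW_{x'}A'^\dagger\rangle|^2=\|A^\dagger YA'\|_2^2\),
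so \(\sum_{x'}v_i(x,x')\le\ell^4\).

Put \(\eta=(8\ell^8\mu^4)^{-2/\zeta^2}\).  Call \(y,z\in S\)
\emph{near} if \(v_i(y_i,z_i)\ge\eta\) on at least
\((1/2-2r-\zeta/2)n\) registers, and \emph{far} otherwise.
By~\eqref{eq:Z},
\[
  Z_\sigma(\Omega)\le\frac1{|S|}\sum_{y,z\in S}
  |\langle\Omega[W_y],\Omega[W_z]\rangle| .
\]

\step{Near pairs.}
Apply Lemma~\ref{lem:list} to \(S\) at radius \(\delta_S-\zeta/2\).
Each \(y\) is near to at most \(L_S=(2\ell^4/\eta)^{2/\zeta}\) words.
Since \(|\langle Y,Y'\rangle|\le(\|Y\|_2^2+\|Y'\|_2^2)/2\), the near
pairs contribute at most \(L_S\Zbar(\Omega)\le4L_SL_1\).

\step{Far pairs.}
Let \(\Pi_T=\bigotimes_{i\in T}(I-\Pi_i)\otimes
\bigotimes_{i\notin T}\Pi_i\), so that
\(\Omega=\sum_{|T|,|T'|\le rn}\Pi_T\Omega\Pi_{T'}\).  Group the terms by
\(U=T\cup T'\), and expand in the product bases outside \(U\):
\[
  \Omega=\sum_{U,a,b}\Omega_{U,a,b}\otimes\kb{A_a}{A_b}.
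\]
There are at most \((2\ell^2)^n\) terms, each with \(|U|\le2rn\) and
\(\|\Omega_{U,a,b}\|_F\le1\).

For one term, put \(f(y)=\|\Omega_{U,a,b}[W_{y_U}]\|_2\).  Consider the
flat lists equal to \(\cF_i\) on \(U\) and to \(\C I\) elsewhere.  The
operator \(\Omega_{U,a,b}\otimes\kb II\) is supported within radius
\(r\) of these lists.  Proposition~\ref{prop:paths} therefore gives
\(\E_{y\in S}f(y)^2\le4L_1\).

Take a second term, with set \(U'\) and function \(f'\), and let
\(J=[n]\setminus(U\cup U')\).  The inner product factors over the
registers of \(J\).  So the two terms contribute at most
\[
  \mu^{4n}f(y)f'(z)\prod_{i\in J}v_i(y_i,z_i)^{1/2}
\]
to \(|\langle\Omega[W_y],\Omega[W_z]\rangle|\).  We have
\(|J|\ge(1-4r)n\).  A far pair thus has \(v_i(y_i,z_i)<\eta\) on at
least \((1/2-2r)n\ge\zeta n\) registers of \(J\).  Also,
\((1-\zeta)|J|/2\ge(1/2-2r-\zeta/2)n\ge(1-\delta_S)n+1\).  By
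Lemma~\ref{lem:sum}, for each \(y\),
\[
  \sum_{z\text{ far from }y}\ \prod_{i\in J}v_i(y_i,z_i)^{1/2}
  \le\eta^{\zeta^2n/2}\sum_{z\in S}\prod_{i\in J}
     v_i(y_i,z_i)^{(1-\zeta)/2}
  \le(2\ell^4\eta^{\zeta^2/2})^n .
\]
The same bound holds with \(y\) and \(z\) exchanged.  Using
\(ff'\le(f^2+f'^2)/2\), the far pairs contribute at most
\[
  (2\ell^2)^{2n}\mu^{4n}(2\ell^4\eta^{\zeta^2/2})^n\cdot4L_1=4L_1 .
\]
Hence \(Z_\sigma(\Omega)\le4(L_S+1)L_1\), as required.
\end{proof}

\subsection{The transfer theorem}

\begin{theorem}[Certificates control operator lists]
\label{thm:transfer}
Fix \(0\le\rho<\delta\le1\) and \(0<\zeta<1\), and put
\(\beta=(1-\rho)/(\delta-\rho)\).  There is \(C=C(\rho,\delta,\zeta)\)
with the following property.  Let \(\ell\ge2\), let \(B\) and \(n\) be
sufficiently large in terms of \(\rho,\delta,\zeta,\ell\), and let
\(D\le4^n\).  Suppose that \(N\) satisfies \(\Cert_B(\delta)\).
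Consider a channel that is admissible at radius \(\rho\) for lists of
dimension \(\ell\).
\begin{enumerate}[label=\textnormal{(\alph*)},itemsep=2pt]
\item We have \(\E_\sigma I_\sigma\le(2\beta+1)\log\ell+C\).
\item If \(1/2+2\rho+2\zeta\le1\) and \(S\) satisfies
\(\Cert_B(1/2+2\rho+2\zeta)\), then
\(I_\sigma\le(2\beta+O(\zeta^{-3}))\log\ell+C\) for every \(\sigma\).
\end{enumerate}
\end{theorem}

\begin{proof}
Choose \(\xi\le\zeta/6\), independently of \(\ell\), so small that
\(r=\rho+3\xi\) satisfies
\[
  r+4\xi\le\delta,
  \qquad
  \frac{1-r-\xi}{\delta-r-\xi}\le\beta+\frac12 .
\]
Apply Lemma~\ref{lem:flat} with \(\epsilon_1=12^{-1/\xi}\).  The lists
\(\cF^{\epsilon_1}\) are \((\ell,\mu)\)-flat with
\(\mu=O_\xi(\sqrt\ell)\).  In Proposition~\ref{prop:paths} we therefore
have \(\lambda=O_\xi(\ell^2)\) and \(L_1\le C'\ell^{2\beta+1}\), where
\(C'\) does not depend on \(\ell\).  Apply Lemma~\ref{lem:collision}
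with \(K_j'=K_j^{\epsilon_1}\).  The resulting \(\Omega\) is supported
on \(\cF^{\epsilon_1}(r)\) and does not depend on \(\sigma\).

(a) Since \(\E_\sigma\|K\|_\sigma^2=\|K\|_2^2\),
bound~\eqref{eq:flat1} gives
\(\E_\sigma\epsilon_\sigma=2^{-\Omega(n)}\).  Also,
\(\log\kappa=O(n^2)\).  Jensen's inequality and
Proposition~\ref{prop:paths} give
\(\E_\sigma I_\sigma\le\log(1+4L_1)+O(1)\).

(b) The code \(S\) satisfies \(\Cert_B(1/2+2r+\zeta)\), so
Proposition~\ref{prop:signs} gives the required bound on
\(Z_\sigma(\Omega)\).  It remains to show that
\(\epsilon_\sigma=2^{-\Omega(n)}\).

Put \(\epsilon_0=(12\ell\mu_0)^{-1/\xi}\).  Since \(d(S)>rn\),
bound~\eqref{eq:flat2} gives
\(\sum_j\|K_j-K_j^{\epsilon_0}\|_\sigma^2=2^{-\Omega(n)}\).  The
differences \(\Delta_j=K_j^{\epsilon_0}-K_j^{\epsilon_1}\) lie in
\(\cF^{\epsilon_0}(r)\), and
\(\sum_j\|\Delta_j\|_2^2=2^{-\Omega(n)}\) by~\eqref{eq:flat1}.  For
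\(\Delta\in\cF^{\epsilon_0}(r)\), Cauchy--Schwarz and
Proposition~\ref{prop:signs}, now applied to \(\cF^{\epsilon_0}\), give
\[
  \|\Delta\|_\sigma^4
  \le\frac1\kappa\tr[(P_\sigma\Delta^\dagger\Delta P_\sigma)^2]
  =Z_\sigma(\kb\Delta\Delta)
  \le C''\|\Delta\|_2^4,
\]
where \(C''\) does not depend on \(n\).  The triangle inequality now
gives \(\epsilon_\sigma=2^{-\Omega(n)}\).
\end{proof}

\section{A squared lower bound}
\label{sec:lower}

We use the product layout of~\cite{CZ25,LS25,JM26}, in which each of
\(b\) groups of registers carries an independent family of codewords.
We choose these families at random, so that the commutation form is
nearly nondegenerate on their local projections.

\begin{theorem}
\label{thm:lower}
Fix a prime \(p\), \(R\in(0,1)\), and \(\gamma\in(0,(1-R)/2)\).  Put
\(\rho=1-R_1-\gamma\) and \(b=\lceil R_1/\gamma\rceil\).  There are
\(\xi=\xi(R,\gamma)>0\) and \(C=C(p,R,\gamma)\) with the following
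property.  Consider a sufficiently long stabilizer code in
characteristic \(p\), with \(d(S)\ge(R_1-\xi)n\) and \(D\ge2\ell^b\).
Some product channel completely depolarizes at most \(\rho n\)
registers, has at most \(\ell\) Kraus operators on each other register,
and limits every decoder to fidelity \(C\ell^{-2b}\), for every
\(\sigma\).
\end{theorem}

\begin{proof}
Since \(b\gamma<R_1+\gamma\), we can choose
\(0<\xi<\min\{\rho,R/3\}\) with \(b(\gamma+3\xi)<R_1+\gamma\).  Put
\(c=\sqrt{2(p+2)/\xi}\) and \(C=(cp)^{2b}\).  The claim is trivial if
\(\ell<cp\).  Otherwise let \(t\ge1\) be the largest integer with
\(cp^t\le\ell\).

\step{Step 1: codewords for each group.}
Choose disjoint sets \(X_0,Y_1,\ldots,Y_b\subseteq[n]\), with
\(|X_0|=\lfloor(\rho-\xi)n\rfloor\) and
\(|Y_j|=\lceil(\gamma+3\xi)n\rceil\).  Let \(N_j\) consist of the words
of \(N\) supported on \(X_0\cup Y_j\).  This set of registers has size
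\((1-R_1+2\xi)n+O(1)<d(S)\), so \(N_j\cap S=0\).  Its complement,
together with one register \(i\in Y_j\), has size
\((R_1-2\xi)n+O(1)<d(S)\).  Hence \(N_j\) projects onto \(\Sigma\) at
register \(i\).  In particular, \(|N_j|\ge D^2\).

\step{Step 2: a random product family.}
Choose independent uniformly random \(\F_p\)-linear maps
\(\phi_j:\F_p^{2t}\to N_j\).  For a nonzero tuple
\((v_1,\ldots,v_b)\), the word \(\sum_j\phi_j(v_j)\) lies in \(S\) with
probability at most \(D^{-2}\).  So, with probability at least \(3/4\),
the group \(\Gamma=\sum_j\operatorname{im}\phi_j\) consists of
\(p^{2tb}\) stabilizer-distinct words.

For \(i\in Y_j\), the \(i\)-th coordinate of \(\phi_j\) is a uniformly
random linear map \(\F_p^{2t}\to\Sigma\).  Let \(\Lambda_i\) be its
image.  Let \(z_i\) be the size of the radical of \(\Lambda_i\), that
is, of the set of labels in \(\Lambda_i\) commuting with all of
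\(\Lambda_i\).  A fixed nonzero vector maps into the radical with
probability at most \(D^{-2}+p^{1-2t}\), so \(\E z_i\le p+2\).  With
probability at least \(1/2\), we have \(\sum_iz_i\le2(p+2)n\), and then
at most \(\xi n\) registers have \(z_i>c^2\).

Fix maps for which both events occur.  Add the registers with
\(z_i>c^2\) to \(X_0\), obtaining a set \(X\) of size at most
\(\rho n\).

\step{Step 3: reset the subsystems.}
Depolarize the registers in \(X\).  On each register \(i\) in
\(\bigcup_jY_j\setminus X\), apply a uniformly random Pauli from
\(\Lambda_i\).  The resulting error is uniform on a group containing
\(\Gamma\).  The channel is thus unchanged if we precede it by a uniform
element of \(\Gamma\).  By Proposition~\ref{prop:pauli}, any further
processing has fidelity at most \(p^{-2tb}\le C\ell^{-2b}\).

A symplectic basis adapted to \(\Lambda_i\) identifies \(\cH\) with
\(\C^{d_i}\otimes\C^{z_i}\otimes\cH_i\), where
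\(d_i^2z_i=|\Lambda_i|\).  The random Pauli depolarizes the first factor
and dephases the second.  Follow it by resetting the first factor to
\(\ket0\).  The composite channel has Kraus operators
\(\kb0u\otimes\kb vv\otimes I\), and their number is
\(d_iz_i=\sqrt{|\Lambda_i|z_i}\le cp^t\le\ell\).
\end{proof}

\section{FQRS and random CSS codes}
\label{sec:families}

For a balanced code \(\mathrm{CSS}(C_1,C_2)\) of rate \(R\), both
\(C_1\) and \(C_2\) have rate \(R_1\).  Its label groups are
\(N=C_1\oplus C_2\) and \(S=C_2^\perp\oplus C_1^\perp\).  In an FQRS
code, \(C_2^\perp\subseteq C_1\) are \(s\)-folded Reed--Solomon codes,
evaluated at consecutive powers of a generator of \(\F_q^\times\), with
\(q>sn\).  In a random CSS code, \(s=1\) and
\(C_2^\perp\subseteq C_1\) is a uniformly random nested pair.

We import one result.  For fixed \(B\) and sufficiently small fixed
\(\varepsilon>0\),
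\begin{equation}
\label{eq:certs}
  N\text{ satisfies }\Cert_B(1-R_1-\varepsilon),
  \qquad
  S\text{ satisfies }\Cert_B(R_1-\varepsilon).
\end{equation}
This holds for FQRS codes when \(s\ge B(1+1/\varepsilon)\), and for
random CSS codes with probability \(1-o_n(1)\) when
\(q\ge B^{8B/\varepsilon}\).  Indeed, each of the four component codes
satisfies \(\Cert_B(1-R_{\rm c}-\varepsilon)\), where \(R_{\rm c}\) is
its rate.  For folded codes this is
\cite[Remark~2.6, Theorem~2.10, and Lemma~5.1]{JM26}, which rests
on~\cite{GK16,BCDZ26}.  For random codes it is
\cite[Lemma~6.5]{JM26}.  The certificate passes to direct sums by
\cite[Corollary~3.2]{JM26}.

Throughout this section, fix \(R\), \(\gamma\), and \(\ell\ge2\), and
put \(\rho=1-R_1-\gamma>0\).  We take \(s\), or \(q\) in the random
case, sufficiently large in terms of these parameters.  We then take
\(n\) sufficiently large, with \(R_1n\) an integer and \(D\le2^n\).
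Statements about random codes hold with probability \(1-o_n(1)\).  We
choose \(\varepsilon\) small in terms of \(R\) and \(\gamma\).  In
particular \(\varepsilon\le\gamma^2/2\), so that
\(\delta=1-R_1-\varepsilon\) gives
\begin{equation}
\label{eq:beta}
  \beta=\frac{1-\rho}{\delta-\rho}
  =\frac{R_1+\gamma}{\gamma-\varepsilon}
  \le\frac{R_1}\gamma+2 .
\end{equation}

\subsection{Achievability}

\begin{theorem}[Operator list recovery]
\label{thm:families}
For both families there is \(C=C(R,\gamma)\) such that
\(\Lbar(\rho,\ell)\le C\ell^{\,2R_1/\gamma+5}\).  If \(\rho<R/4\), then
for every choice of signs,
\[
  \Lop(\rho,\ell)\le C\,\ell^{\,2R_1/\gamma+O((R-4\rho)^{-3})}.
\]
If \(R>2/3\), then \(R-4\rho\ge3R-2>0\) for every \(\gamma\).
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:transfer} with \eqref{eq:minimax},
\eqref{eq:certs}, and~\eqref{eq:beta}.  For the second bound, take
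\(\zeta=(R-4\rho)/8\) and \(\varepsilon\le2\zeta\).  Then
\(R_1-\varepsilon\ge1/2+2\rho+2\zeta\).
\end{proof}

\begin{theorem}[Local leakage at every rate]
\label{thm:leak}
Let \(\ell=2^m\).  In either family, encode half of a maximally
entangled state in a fixed code space.  Give an adversary the registers
in a set \(X\) with \(|X|\le\rho n\).  For each other register, give it
the \(m\)-qubit output of a fixed channel acting on that register alone.
The adversary's mutual information with the reference, in bits, is at
most
\[
  \bigl(2R_1/\gamma+O(R^{-3})\bigr)m+C(R,\gamma).
\]
\end{theorem}

\begin{proof}
Let \(S'\) consist of the words of \(S\) that vanish on \(X\),
restricted to the other \(n'\ge n/2\) registers.  Its normalizer \(N'\)
is the restriction of \(N\) to those registers.  This restriction is
injective because \(|X|<d(N)\).  Taking \(\varepsilon\le R/4\), the code
\(S'\) satisfies \(\Cert_B(1/2+R/4)\).  For \(Y\) supported on at most
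\(B\) words of \(N\),
\[
  \sum_{i\notin X}H(Y_i)\ge(\delta n-|X|)H(Y)\ge\frac{n'}\beta H(Y).
\]
Hence \(N'\) satisfies \(\Cert_B(1/\beta)\).

The state outside \(X\) is maximally mixed on a code space of \(S'\),
and it is purified by \(\Rf\,X\).  Let \(\Env\) consist of the leaked
qubits.  It is the environment of a product channel with at most
\(\ell\) Kraus operators per register, for a suitable output space
\(\cH'\).  Since \(|X|<d(N)\), we have \(I(\Rf:X)=0\), and so
\[
  I(\Rf:X\,\Env)=I(\Rf:\Env\mid X)\le I(\Rf\,X:\Env).
\]
Bound the right side by Theorem~\ref{thm:transfer}(b), applied to \(S'\)
with radius zero, coefficient \(1/\beta\), and \(\zeta=R/8\).
\end{proof}

\subsection{Matching list-size scales}

\begin{corollary}[The list size is squared]
\label{cor:match}
Fix the characteristic \(p\).  For both families there is
\(C=C(p,R,\gamma)\) such that
\begin{align*}
  \ell^{\lfloor R_1/\gamma\rfloor}
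  &\le L_{\rm QLR}(\rho,\ell)\le C\ell^{\,R_1/\gamma+2},\\
  C^{-1}\ell^{\,2\lceil R_1/\gamma\rceil}
  &\le\Lbar(\rho,\ell)\le C\ell^{\,2R_1/\gamma+5},\\
  C^{-1}\ell^{\,2\lceil R_1/\gamma\rceil}
  &\le\Lop(\rho,\ell)\le C\ell^{\,2R_1/\gamma+O_R(1)}.
\end{align*}
Only the last upper bound requires \(R>2/3\).  In the setting of
Theorem~\ref{thm:leak}, some adversary learns at least
\(2\lceil R_1/\gamma\rceil m-\log_2C\) bits.
\end{corollary}

\begin{proof}
The first line restates known results.  Its lower bound is
from~\cite{JM26}, and its upper bound is Lemma~\ref{lem:list} applied to
\(N\).  The other upper bounds are Theorem~\ref{thm:families}.
By~\eqref{eq:certs}, \(d(S)\ge(R_1-\varepsilon)n\), so
Theorem~\ref{thm:lower} applies.  Its channel is admissible for the
lists spanned by its local Kraus operators outside \(X\), which gives
the other lower bounds.

The environment of this channel consists of the registers in \(X\), at
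most \(\log_2\ell\) qubits from each other register, and a system
independent of these and of the reference.  The last claim therefore
follows from (F1).
\end{proof}

\end{document}
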